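\documentclass[a4paper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\diag}{diag}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\wb}{\overline{\omega}}
\newcommand{\Wb}{\overline{\Omega}}

\begin{document}
\title{A Short Local Stability Proof for Newton-Based Bounded Extremum Seeking under Corrected Hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof that the Newton-based extremum seeking scheme with bounded update rates of Karimi, Mojiri, Ghadiri-Modarres and Mohammadpour has a locally exponentially stable periodic solution near the extremum and the inverse Hessian. One first-order expansion of the probing phase shows that the period map is a contraction. No averaging theorem is used. The original theorem is false as literally stated, and we obtain its full conclusion under four corrected hypotheses. The frequencies have no resonance of order at most four, the amplitude ratios are bounded, the Hessian satisfies a sign condition implied by sufficiently weak coupling, and the filter gain is small unless the extremum value is zero. Counterexamples show that none of the four can be deleted. The proof covers $C^3$ maps with a definite Hessian and does not require diagonal dominance.
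\end{abstract}

\section{Introduction}
Extremum seeking (ES) optimizes an unknown map by probing it with periodic signals. In the bounded ES scheme of Scheinker and Krsti\'c \cite{SK}, the measured value enters only through the phase of a sinusoid, so the update rates have known bounds. Newton-based ES \cite{MMB,GKN,LGKE} addresses a different issue, the dependence of the convergence rate on the unknown curvature. In particular, \cite{GKN} estimates the inverse Hessian with a demodulation matrix and a Riccati filter.

Karimi et al.\ \cite{KMGM} recently combined the two designs. Their main result, Theorem~3, asserts local exponential attraction to a periodic solution near the extremum and the inverse Hessian. Their argument is the only earlier one known to us. It changes variables using a phase that depends on the whole state, differentiates this phase along solutions, evaluates fourth-order trigonometric moments, and applies the averaging theorem \cite[Th.~10.4]{Khalil}. However, the demodulation gain grows linearly with the frequency, so the filter equation is not in the form that theorem requires. The statement itself also needs correction.

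This paper makes two contributions. First, we prove the conclusion of \cite[Th.~3]{KMGM} using only Taylor's formula, Gronwall's inequality, orthogonality of cosines and the contraction principle. The phase is never differentiated along solutions, and a single expansion handles both the parameter and the filter. We assume nonresonant frequencies, bounded amplitude ratios, a sign condition on the Hessian, and a small filter gain when the extremum value is nonzero. Second, we show that the original statement fails if any one of these four corrections is omitted. In particular, with a fixed filter gain it can hold only when the extremum value is zero, and in that case our result allows every fixed gain.

The tools come from earlier work. The linear equation for the inverse of the Riccati state underlies the filter design in \cite{GKN}. It is used in \cite{MNK} to exhibit finite escape in classical Newton-based ES, by a mechanism similar to that of our first counterexample. Expansions over one probing period are used for ES in \cite{GZE}, and in \cite{GE} to prove practical stability with an adaptive gain inside the phase. The period map goes back to Poincar\'e, and \cite{KK} applies it to scalar gradient ES without averaging theorems. Our addition is the phase estimate \eqref{phase} and its use for the scheme of \cite{KMGM}.

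Section~\ref{sec:scheme} recalls the scheme and the original claim. Section~\ref{sec:proof} contains the theorem and its complete proof. Section~\ref{sec:ex} gives the counterexamples, on which the proof does not depend, and Section~\ref{sec:con} concludes.

\subsection{Notation and definitions}
Sine and cosine act on vectors entrywise. We write $\|\cdot\|$ for the Euclidean (Frobenius) norm and $\|\cdot\|_1$ for the sum of absolute values. A prime denotes $d/d\tau$, and $\av{f}=\Pi^{-1}\int_0^\Pi f\,d\tau$, where $\Pi$ is the period defined below.

\section{Newton-Based Extremum Seeking with Bounded Update Rate}\label{sec:scheme}
\subsection{The Existing Method \cite{KMGM}}
Let $J$ be a real $C^3$ function near $\theta^*\in\mathbb R^n$ with $\nabla J(\theta^*)=0$, and let $H=\nabla^2J(\theta^*)$ be negative or positive definite. Put $J^*=J(\theta^*)$. The analysis in \cite{KMGM} takes $J$ quadratic.

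The design parameters are positive numbers $\alpha_i,\mu_i,\omega_r$ and frequencies $\omega_i=\wb_i\omega$, with fixed positive rationals $\wb_i$. Write $\mu=(\mu_i)$, $\Wb=(\wb_i)$ and $k_i=\sqrt{\alpha_i/\omega_i}$. Fix $\Pi>0$ with $\Pi\Wb\in2\pi\mathbb Z^n$. The closed loop is
\begin{subequations}\label{loop}
\begin{align}
\dot\theta_i&=\sqrt{\alpha_i\omega_i}\,\sin\psi_i,\qquad \psi=\Wb\omega t+J(\theta)\Gamma\mu,\\
\dot\Gamma&=\omega_r\Gamma-\omega_rJ(\theta)\,\Gamma N(\psi)\Gamma,
\end{align}
\end{subequations}
with the demodulation matrix
\begin{equation}\label{N}
N_{ii}=\frac{8\cos2\psi_i}{k_i^2},\quad
N_{ij}=\frac{4\cos\psi_i\cos\psi_j}{k_ik_j}\quad(i\ne j).
\end{equation}
This is the matrix derived in \cite[Sec.~III-B]{KMGM}. The final display there, (29), misprints the $k_i$ as factors instead of divisors.

\subsection{The Existing Stability Claim}\label{sec:claim}
Theorem~3 of \cite{KMGM} assumes weak coupling,
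\begin{equation}\label{weak}
\sum_{j\ne i}|H_{ij}|\le\beta|H_{ii}|\quad\text{for all }i.
\end{equation}
The coupling is described there as sufficiently small, but the only bound imposed is $\beta<1$. The claim is that there are $\omega^*,\alpha^*>0$ such that, for $\omega>\omega^*$ and $0<\alpha_i<\alpha^*$, system \eqref{loop} has a locally exponentially stable periodic solution within $O(d)$ of $(\theta^*,H^{-1})$, where
\[
d=\frac1\omega+\max_i\sqrt{\frac{\alpha_i}{\omega_i}}.
\]
Corollary~\ref{cor} below has exactly this conclusion.

\section{Analysis of the Period Map}\label{sec:proof}
\subsection{Proposed Approach}
We measure the error in units of the probing amplitude and invert the filter state. Put $\alpha=\max_i\alpha_i$ and
\begin{gather*}
\epsilon=\frac\alpha\omega,\quad \rho=\frac{\omega_r}\omega,\quad \tau=\omega t,\quad
z=\frac{\theta-\theta^*}{\sqrt\epsilon},\quad P=\Gamma^{-1},\\
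a_i=\frac{k_i}{\sqrt\epsilon}=\sqrt{\frac{\alpha_i}{\alpha\wb_i}},\quad A=\diag(a_i),\quad M=\epsilon N.
\end{gather*}
Thus $M$ is \eqref{N} with $a_i$ in place of $k_i$. Define $q$ by $J(\theta)=J^*+\epsilon q(z)$. By Taylor's formula, $q(z)-\frac12z^THz$ and its gradient are $O(\sqrt\epsilon)$ on bounded sets. Since $\dot P=-P\dot\Gamma P$, system \eqref{loop} becomes
\begin{subequations}\label{scaled}
\begin{align}
z_i'&=a_i\wb_i\sin\psi_i,\label{z}\\
P'&=\rho\big[(J^*/\epsilon+q(z))M(\psi)-P\big],\label{P}\\
\psi&=\Wb\tau+(J^*+\epsilon q(z))P^{-1}\mu.\label{psi}
\end{align}
\end{subequations}
Over one period we will compare $\psi$ with a uniformly rotating phase $\chi$.

\subsection{Hessian and Gradient Estimation}
\begin{assumption}\label{freq}
$m^T\Wb\ne0$ for all $m\in\mathbb Z^n$ with $0<\|m\|_1\le4$.
\end{assumption}
This consists of the frequency conditions listed in \cite[Sec.~II-B]{KMGM} for distinct indices, together with $\wb_i\ne2\wb_j$ and $\wb_i\ne3\wb_j$. The moment calculation in \cite{KMGM} uses these last two tacitly.

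Fix $u,\phi\in\mathbb R^n$ and put $\chi=\Wb\tau+\phi$. Expand
\begin{align*}
q_0&:=\tfrac12(u-A\cos\chi)^TH(u-A\cos\chi)\\
&=\text{const}-\sum_ia_i(Hu)_i\cos\chi_i+\tfrac14\sum_ia_i^2H_{ii}\cos2\chi_i\\
&\qquad+\sum_{i<j}a_ia_jH_{ij}\cos\chi_i\cos\chi_j .
\end{align*}
By Assumption~\ref{freq}, the time average of a trigonometric polynomial in $\chi$ of degree at most four is its constant term. Hence $1$, $\cos\chi_i$, $\cos2\chi_i$ and $\cos\chi_i\cos\chi_j$ $(i<j)$ are orthogonal, with mean squares $1,\frac12,\frac12,\frac14$. Reading off coefficients gives
\begin{equation}\label{means}
\av{q_0\cos\chi_i}=-\tfrac12a_i(Hu)_i,\qquad \av{q_0M(\chi)}=H.
\end{equation}
Moreover, $M$ has no constant term and $q_0\,\partial_lM$ is odd in $\chi$, where $\partial_l=\partial/\partial\chi_l$. Therefore
\begin{equation}\label{zeros}
\av{M(\chi)}=0,\qquad \av{q_0\,\partial_lM(\chi)}=0.
\end{equation}

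\subsection{Stability Analysis}
\begin{assumption}\label{sign}
$H_{ii}(H^{-1}\mu)_i>0$ for all $i$.
\end{assumption}
Sufficiently weak coupling implies this assumption, as Corollary~\ref{cor} shows.

\begin{theorem}\label{main}
Let $J$ be as in Section~\ref{sec:scheme}, let Assumptions~\ref{freq} and~\ref{sign} hold, and fix $\kappa\ge1$ and $R>0$. There are $\eta^*,r,\lambda,C>0$, depending only on $J,\mu,\Wb,\kappa,R$, with the following property. If $\alpha\le\kappa\min_i\alpha_i$ and
\[
\eta:=\sqrt{\frac\alpha\omega}+\frac{\omega_r}\omega+|J^*|\frac{\omega_r\omega}{\alpha^2}\le\eta^*,
\]
then \eqref{loop} has a $\Pi/\omega$-periodic solution $(\theta_p,\Gamma_p)$ satisfying
\[
\|\theta_p(t)-\theta^*\|\le C\sqrt{\alpha/\omega},\qquad
\|\Gamma_p(t)-H^{-1}\|\le C\eta
\]
for all $t$. It is locally exponentially stable with rate $\frac12\min\{\lambda\alpha,\omega_r\}$. It attracts at this rate every solution with $\|\theta(0)-\theta^*\|\le R\sqrt{\alpha/\omega}$ and $\|\Gamma(0)^{-1}-H\|\le r$.
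\end{theorem}

\begin{proof}
At the times $\tau\in\Pi\mathbb Z$, use the coordinates $(u,P)$ with
\begin{equation}\label{u}
u=z+A\cos(J^*P^{-1}\mu).
\end{equation}
Let $(u,P_0)$ be the state at $\tau=0$ and $(u_+,P_+)$ the state at $\tau=\Pi$. Let $(u,P_0)$ range over a fixed compact set on which $P_0$ is invertible, and let $\eta\le1$ be small.

In Steps 1--3, $f=O(g)$ means that $f$ \emph{and its first derivatives in $(u,P_0)$} are bounded by a constant times $g$, uniformly on this set and for $0\le\tau\le\Pi$. Such bounds can be multiplied, integrated in $\tau$, and inserted in Taylor's formula with integral remainder. The $a_i$ are bounded above and below in terms of $\kappa$ and $\Wb$, so the constants do not otherwise depend on $\alpha_i,\omega,\omega_r$.

\emph{Step 1: the filter moves little.}
Put $\delta=\rho+|J^*|\rho/\epsilon$. Since $\eta=\sqrt\epsilon+\rho+|J^*|\rho/\epsilon^2$, we have
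\[
\delta\le\eta,\qquad |J^*|\delta\le(1+|J^*|)\epsilon\eta.
\]
Where $z$, $P$ and $P^{-1}$ are bounded, the right sides of \eqref{z} and \eqref{P} are of order $1$ and $\delta$, respectively, and so are their first derivatives in $(z,P)$. Also $z'$ is bounded everywhere. For small $\eta$ the solution therefore stays in such a region on $[0,\Pi]$. Gronwall's inequality for the variational equation gives $z,P=O(1)$. Integrating \eqref{P} then gives $P-P_0=O(\delta)$, so
\begin{equation}\label{slow}
P-P_0=O(\eta),\qquad J^*(P^{-1}-P_0^{-1})=O(\epsilon\eta).
\end{equation}

\emph{Step 2: the phase.}
Put $b=P_0^{-1}\mu$ and $\chi=\Wb\tau+J^*b$. By \eqref{psi} and \eqref{slow},
\[
\psi-\chi=\epsilon q(z)b+O(\epsilon\eta)=O(\epsilon).
\]
Integrating \eqref{z} gives $z=u-A\cos\chi+O(\epsilon)$, and hence $q(z)=q_0+O(\eta)$. Thus $\psi=\chi+\epsilon q_0b+O(\epsilon\eta)$. For $F=\sin$ and for $F=M$, Taylor's formula yields
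\begin{equation}\label{phase}
F(\psi)=F(\chi)+\epsilon q_0\sum_lb_l\,\partial_lF(\chi)+O(\epsilon\eta).
\end{equation}

\emph{Step 3: the period map.}
By \eqref{phase}, \eqref{means} and \eqref{zeros},
\begin{gather*}
\av{\sin\psi_i}=-\tfrac12\epsilon a_ib_i(Hu)_i+O(\epsilon\eta),\\
\av{M(\psi)}=O(\epsilon\eta),\qquad \av{q(z)M(\psi)}=H+O(\eta).
\end{gather*}
Insert these in the integrals of \eqref{z} and \eqref{P} over $[0,\Pi]$. By \eqref{slow}, $\av{P}=P_0+O(\eta)$, and the cosine in \eqref{u} changes by $O(\epsilon\eta)$. Hence
\begin{subequations}\label{map}
\begin{align}
u_+&=u-\epsilon\Pi\,[L(P_0)u+O(\eta)],\label{mapu}\\
P_+&=P_0-\rho\Pi\,[P_0-H+O(\eta)],
\end{align}
\end{subequations}
where
\[
L(P)=\diag\Big(\frac{\alpha_i}{2\alpha}(P^{-1}\mu)_i\Big)H.
\]

\emph{Step 4: contraction.}
Let $|u|_H^2=c\,u^THu$, where $cH$ is positive definite and $|c|$ is so small that $\|z\|\le R$ implies $|u|_H\le1$ in \eqref{u}. The matrix $cHL(H)$ is symmetric, and it is positive definite by Assumption~\ref{sign}. So $L(H)$ is self-adjoint for $|\cdot|_H$, and its eigenvalues lie in an interval $[\lambda,\Lambda]\subset(0,\infty)$ determined by $H,\mu,\kappa$. For small $\eta$ we have $\rho\Pi\le1$, and $I-\epsilon\Pi L(H)$ has operator norm at most $1-\epsilon\Pi\lambda$.

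Give pairs $(u,Q)$ the norm $\max\{|u|_H,\|Q\|/r\}$, and let $B_s$ be the closed ball of radius $s$ about $(0,H)$. For small $r$, $P_0$ is invertible on $B_1$, and the Lipschitz constant of $(L(P_0)-L(H))u$ on $B_1$ is at most a constant times $r$. Fix $r$ so that this is at most $\lambda/4$, and then take $\eta^*$ small. By \eqref{map}, the components $u_+$ and $(P_+-H)/r$ have Lipschitz constants on $B_1$ at most
\[
1-\tfrac12\epsilon\Pi\lambda\qquad\text{and}\qquad 1-\tfrac12\rho\Pi .
\]
Their values at $(0,H)$ are $O(\epsilon\eta)$ and $O(\rho\eta)$, respectively. Comparing componentwise, there is a constant $C_1$ such that the period map sends $B_s$ into itself whenever $C_1\eta\le s\le1$. Take $\eta^*<1/C_1$. By the contraction principle, the map has a fixed point in $B_{C_1\eta}$ that attracts all of $B_1$.

The fixed point gives the periodic solution, and Step~1 gives $z=O(1)$ and $P=H+O(\eta)$ along it. These are the stated bounds. Over each period $\Pi/\omega$ in $t$, distances contract by the factor
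\[
1-\frac{\Pi}{2\omega}\min\{\lambda\alpha,\omega_r\}.
\]
Within a period, the solution is Lipschitz in its initial state by Step~1. This proves exponential stability at the stated rate.
\end{proof}

\begin{corollary}[Corrected form of {\cite[Th.~3]{KMGM}}]\label{cor}
Let $J$ be as in Section~\ref{sec:scheme} and let Assumption~\ref{freq} hold. Let Assumption~\ref{sign} hold, as it does whenever \eqref{weak} holds with
\begin{equation}\label{beta}
\beta<\frac{\min_i\mu_i}{\min_i\mu_i+\|\mu\|_1}.
\end{equation}
Fix any $\alpha^*,\omega_r^*>0$ and $\kappa\ge1$. There is $\omega^*$ such that \eqref{loop} has a locally exponentially stable periodic solution within $O(d)$ of $(\theta^*,H^{-1})$ whenever $\omega>\omega^*$, $0<\alpha_i<\alpha^*$, $\alpha\le\kappa\min_i\alpha_i$, $0<\omega_r\le\omega_r^*$ and
\begin{equation}\label{gain}
|J^*|\,\omega_r\le\alpha^2d/\omega .
\end{equation}
Condition \eqref{gain} is automatic when $J^*=0$.
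\end{corollary}

\begin{proof}
Here $\eta=O(d)$, and $d\to0$ uniformly as $\omega\to\infty$, so Theorem~\ref{main} applies. To check the assertion about \eqref{beta}, let $b=H^{-1}\mu$ and $y_i=H_{ii}b_i$. Then $\mu_i-y_i=\sum_{j\ne i}H_{ij}b_j$. By \eqref{weak} and the symmetry of $H$, we have $\|\mu-y\|_1\le\beta\|y\|_1$. Hence
\[
\|\mu-y\|_1\le\frac{\beta}{1-\beta}\|\mu\|_1<\min_i\mu_i,
\]
so every $y_i$ is positive.
\end{proof}

Assumption~\ref{sign} also holds whenever $\mu$ is an eigenvector of $H$, however strong the coupling. By \eqref{mapu}, the leading-order rate matrix in the original time is $\frac12\diag(\alpha_i(H^{-1}\mu)_i)H$. For diagonal $H$ this equals the matrix $\frac12\diag(\alpha_i\mu_i)$ reported in \cite{KMGM}, but in general it depends on $H$.

\section{Counterexamples}\label{sec:ex}
We show that the claim in Section~\ref{sec:claim} fails without each of the four corrections. Throughout, $J$ is quadratic, $\omega_r>0$ is fixed, $\alpha>0$ is fixed and arbitrarily small, and $\omega\to\infty$. The $\alpha_i$ are equal unless stated otherwise. Suppose that a periodic solution lies within $O(d)=O(\sqrt\epsilon)$ of $(\theta^*,H^{-1})$. Then, uniformly in $\tau\in\mathbb R$,
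\begin{equation}\label{near}
\begin{gathered}
z=O(1),\qquad P=H+o(1),\\
\psi=\Wb\tau+J^*H^{-1}\mu+o(1).
\end{gathered}
\end{equation}

\subsection{Nonzero Extremum Value with a Fixed Filter Gain}
Let $J^*\ne0$, with any $H,\mu,\Wb$. By \eqref{P} and \eqref{near},
\[
P_{11}'=\frac{8\omega_rJ^*\wb_1}{\alpha_1}\cos(2\wb_1\tau+\text{const})+o(1).
\]
Over a positive half-wave of the cosine, $P_{11}$ changes by $8\omega_rJ^*/\alpha_1+o(1)$. This contradicts $P=H+o(1)$.

\subsection{Unbounded Amplitude Ratios}
Let $n=2$, $J^*=0$, $H=-I$, $\Wb=(2,3)^T$, $\alpha_1=\alpha/\omega$ and $\alpha_2=\alpha$. Then $\rho/a_1^2=2\omega_r$, so
\[
P_{11}'=-8\omega_r\|z\|^2\cos4\tau+o(1).
\]
On $[0,\pi/12]$ we have $\cos4\tau\ge\frac12$ and $z_2=\text{const}-3^{-1/2}\cos3\tau+o(1)$. The integral of $z_2^2$ over this interval is bounded away from zero, whatever the constant. So $P_{11}$ falls by an amount bounded away from zero, contradicting \eqref{near}. The constants in Corollary~\ref{cor} therefore cannot all be independent of $\kappa$.

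\subsection{Resonant Frequencies}
Let $n=2$, $J^*=0$ and $H=-I$. The conditions listed in \cite{KMGM} admit $\Wb=(1,3)^T$ and $\Wb=(1,2)^T$. Steps 1 and 2 do not use Assumption~\ref{freq}, so the increments over each period are
\begin{align*}
\Delta z_i&=\epsilon\Pi\,[-a_i\wb_i\mu_i\av{q_0\cos\wb_i\tau}+o(1)],\\
\Delta P&=\rho\Pi\,[\av{q_0M(\Wb\tau)}+I+o(1)].
\end{align*}
For $\Wb=(1,3)^T$ we have $M_{12}=2(\cos2\tau+\cos4\tau)/(a_1a_2)$, so $\av{q_0M_{12}}=-a_1/(4a_2)$ for every $u$. Thus $P_{12}$ is unbounded. For $\Wb=(1,2)^T$, both $\Delta z_2$ and $\Delta P_{11}$ involve $\av{q_0\cos2\tau}$. Eliminating it shows that
\[
\frac{P_{11}}{\rho}+\frac{4z_2}{\epsilon a_1^2a_2\mu_2}
\]
increases by $\Pi+o(1)$ in every period. Both cases contradict periodicity.

\subsection{Diagonal Dominance without the Sign Condition}
Let $J^*=0$, $\Wb=(2,3)^T$ and
\[
H=-\begin{bmatrix}2&1\\1&2\end{bmatrix},\quad
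\mu=\begin{bmatrix}1\\3\end{bmatrix},\quad
H^{-1}\mu=\frac13\begin{bmatrix}1\\-5\end{bmatrix}.
\]
Then \eqref{weak} holds with $\beta=\frac12$. The matrix $L(H)$ is still self-adjoint for $|\cdot|_H$, but its determinant is negative. Formula \eqref{map} remains valid, since it does not use Assumption~\ref{sign}.

Sample the periodic solution at $\tau=m\Pi$, $m\in\mathbb Z$. Let $y_m$ be the coordinate of $u_m$ along an eigenvector of $L(H)$, with eigenvalue $\ell\ne0$. Then $y_{m+1}=(1-\epsilon\Pi\ell)y_m+o(\epsilon)$. Taking suprema of absolute values gives $\epsilon\Pi|\ell|\sup_m|y_m|=o(\epsilon)$, so $u_m=o(1)$.

The derivative of the period map at the samples is therefore $I-\epsilon\Pi(S+o(1))$, where $S=\diag(L(H),(\omega_r/\alpha)I)$. For the inner product $(\cdot,\cdot)$ associated with $|u|_H^2+\|Q\|^2$, the operator $S$ is self-adjoint and invertible, and it has a negative eigenvalue. Let $v_m$ be the sampled difference between a nearby solution and the periodic one, and put $V_m=(v_m,Sv_m)$. For large $\omega$, and as long as $v_m$ is small enough,
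\[
V_{m+1}-V_m\le-\epsilon\Pi\,(Sv_m,Sv_m)\le0.
\]
There are arbitrarily small $v_0$ with $V_0<0$. For these, $v_m$ cannot both stay small and tend to zero. Hence the periodic solution is not exponentially stable.

\section{Conclusion}\label{sec:con}
After the error is rescaled and the Riccati state is inverted, one expansion of the phase shows that the period map of Newton-based bounded ES is a contraction. This gives the stability and accuracy asserted in \cite[Th.~3]{KMGM}, under Assumptions~\ref{freq} and~\ref{sign}, bounded amplitude ratios and the gain condition \eqref{gain}. None of these four hypotheses can be deleted, although we do not claim that the thresholds \eqref{beta} and \eqref{gain} are optimal. The result is local: the region of attraction obtained in $\theta$ is a prescribed multiple of the probing amplitude, and a region independent of $\omega$ is not claimed.

\end{document}
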